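\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{df}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\E}{{\sf E}}
\newcommand{\Eb}{\overline{\sf E}}
\newcommand{\p}{{\sf P}}
\newcommand{\ind}{\mathbb I}
\newcommand{\bib}{\vskip 3mm\noindent}

\begin{document}
\centerline{PREDICTION ERROR WITH AN ARBITRARY PENALTY}

\centerline{AND THE INFORMATION CARRIED BY FACTORS}
\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

Collections of factors can be ranked by the mean absolute error with which
they predict an integer-valued response, the error being weighted by a penalty
function. We ask whether a collection that wins for every penalty function
must carry more Shannon information about the response. This is true if the
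response takes two values or three equally spaced values, and false in all
other nondegenerate cases. For the values $-1,0,1$ we prove that the
conditional entropy equals $\pi/2$ times the minimal error averaged over a
penalty built from two Cauchy variables. For an arbitrary number of values the
implication holds up to absolute constants. The winner has at most twice the
conditional entropy of its rival, and at least a fixed fraction of its mutual
information.

\vskip 10mm
\noindent 1. INTRODUCTION

Suppose that a response $Y$, such as the grade of a disease, is to be explained
by a few of the factors $X_1,\ldots,X_n$. To choose among collections
$X_\beta=(X_{k_1},\ldots,X_{k_r})$ one needs a way to rank them. Extending the
multifactor dimensionality reduction (MDR) of Ritchie et al.\ (2001), Bulinski
and Rakitko (2014) treat responses with values in $\{-m,\ldots,m\}$. They rank
collections by cross-validated estimates of
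\begin{equation}\label{R}
R_\beta(\psi):=\min_f\E|Y-f(X_\beta)|\psi(Y),
\end{equation}
where the penalty function $\psi\ge0$ is chosen by the statistician. A
significant collection, i.e.\ one given which $Y$ is independent of the other
factors, is optimal for all $\psi$. In general the ranking depends on $\psi$,
so the strongest verdict this method can give is that one collection beats
another for {\it every} penalty. Another common criterion is the mutual
information $I(Y;X_\beta)=H(Y)-H(Y|X_\beta)$. Must it agree with such a
verdict?

For binary $Y$ the affirmative answer is classical. By Blackwell (1953) the
loser can then be simulated from the winner. Moreover, entropy and the
logarithmic score are mixtures of weighted classification errors, see
Schervish (1989) and Liese and Vajda (2006). This theory rests on the simple
structure of convex functions of one variable, which is lost for three or more
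classes (cf.\ Ehm et al.\ (2016)). Representations of entropy for any number of
classes are known for other losses. Guo et al.\ (2005) use the squared error,
Jiao et al.\ (2014) use losses attached to L\'evy channels, and Zhang and Bates
(2026) integrate over a family of losses for set-valued prediction. For $p$-th
power errors, Dytso et al.\ (2016) obtain entropy inequalities in Gaussian
noise. To our knowledge the question has not been studied for the error
\eqref{R} with a non-binary response.

We show that for $m=1$
\begin{equation}\label{main}
H(Y|X_\beta)=\frac{\pi}{2}\,\E R_\beta(\Psi),\qquad
\big(\Psi(-1),\Psi(0),\Psi(1)\big):=(\xi^{-1},\eta,\xi),
\end{equation}
where $\xi$ and $\eta$ are the absolute values of independent standard Cauchy
variables. So the answer is affirmative in this case, although Blackwell's
theorem no longer holds. It is negative as soon as $Y$ takes three values that
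are not equally spaced, in particular whenever it takes four values. However,
the disagreement between the criteria does not grow with $m$. If $\beta$ beats
$\gamma$ for every penalty, then
$$
H(Y|X_\beta)\le2H(Y|X_\gamma),\qquad I(Y;X_\gamma)\le C\,I(Y;X_\beta)
$$
with an absolute constant $C$.

In Section 2 we fix notation, compute some Mellin transforms and link our
question to positive definiteness. Section 3 gives the proof of \eqref{main}
and determines the responses for which the two criteria agree. The
inequalities for general $m$ are proved in Section 4.

\vskip 10mm
\noindent 2. NOTATION AND AUXILIARY RESULTS

The factors take finitely many values, and $Y$ has law $p$ on
$\mathbb Y=\{-m,\ldots,m\}$. Logarithms are natural. Vectors
$w\in\mathbb R_+^{\mathbb Y}$ are multiplied coordinatewise and are also viewed
as measures on $\mathbb Z$, with total mass $|w|$. Put
\begin{equation}\label{U}
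U(w):=\min_{z\in\mathbb Y}\sum_y|y-z|w(y)
=\sum_{t\in\mathbb Z}\min\{w(\le t),w(>t)\}.
\end{equation}
The equality holds because $|y-z|$ counts the thresholds $t$ separating $y$
from $z$, and a median of $w$ lies on a heavier side of each threshold. Put
also
\begin{equation}\label{h}
h(w):=\sum_yw(y)\log\frac{|w|}{w(y)}
=\int_0^\infty\Big[\sum_y(1-e^{-sw(y)})-(1-e^{-s|w|})\Big]\frac{ds}{s^2}.
\end{equation}
Here one integrates by parts and uses the Frullani integral. We use the symbol
$h$ for vectors of any length. Both $U$ and $h$ are continuous, concave and
homogeneous of degree one, and they vanish on vectors supported at one point.
With $w_{\beta,x}(y):=\p(Y=y,X_\beta=x)$ we have
\begin{equation}\label{sum}
R_\beta(\psi)=\sum_xU(\psi w_{\beta,x}),\qquad
H(Y|X_\beta)=\sum_xh(w_{\beta,x}).
\end{equation}

\begin{df}
A collection $\beta$ {\rm dominates} a collection $\gamma$ if
$R_\beta(\psi)\le R_\gamma(\psi)$ for all $\psi:\mathbb Y\to\mathbb R_+$.
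\end{df}

In the rest of this section $w=(w_1,w_2,w_3)$ is carried by three points with
consecutive gaps $\delta_1,\delta_2>0$. Then
$$
U=\delta_1U_1+\delta_2U_3,\qquad\text{where}\quad
U_j(w):=\min\{w_j,|w|-w_j\}.
$$
For a continuous function $\Phi$ on $\mathbb R_+^3$, homogeneous of degree one
and vanishing on the axes, set
$$
\Phi^\flat(w):=\Phi(w_1,w_2,0)+\Phi(w_1,0,w_3)+\Phi(0,w_2,w_3)-\Phi(w).
$$
One has $0\le U_j^\flat(w)\le\min_lw_l$, with equality on the right unless
$w_j$ is strictly larger than both other coordinates. Hence
\begin{equation}\label{min}
\min\{\delta_1,\delta_2\}\min_lw_l\le U^\flat(w)\le(\delta_1+\delta_2)\min_lw_l.
\end{equation}
For complex $a,b,c$ with positive real parts and $a+b+c=1$, introduce the
Mellin transform
$$
M\Phi(a,c):=\int_0^\infty\!\!\int_0^\infty
\Phi^\flat(x,1,z)\,x^{-a-1}z^{-c-1}\,dx\,dz .
$$
By homogeneity and a change of variables, permuting the arguments of $\Phi$
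permutes $a,b,c$. In the same way, for positive $\psi$,
\begin{equation}\label{scale}
M[\Phi(\psi\,\cdot)](a,c)=\psi_1^a\psi_2^b\psi_3^c\,M\Phi(a,c).
\end{equation}
These monomials also define the Hellinger transform of an experiment, see
Torgersen (1991).

\begin{Lem}\label{L1}
Let $g(a):=\Gamma(1-a)/a$. The function $h^\flat$ is nonnegative, the
transforms below converge absolutely, and
$$
Mh=g(a)g(b)g(c),\qquad
(MU_1,MU_2,MU_3)=\frac{Mh}{\pi}\,(\sin\pi a,\ \sin\pi b,\ \sin\pi c).
$$
\end{Lem}

{\it Proof.} For $r>0$ and $0<{\rm Re}\,a<1$,
\begin{equation}\label{int}
\int_0^\infty(1-e^{-rx})\frac{dx}{x^{a+1}}=g(a)r^a,\qquad
\int_0^\infty\min\{x,r\}\frac{dx}{x^{a+1}}=\frac{r^{1-a}}{a(1-a)}.
\end{equation}
Formula \eqref{h} gives
$h^\flat(w)=\int_0^\infty\prod_{j=1}^3(1-e^{-sw_j})s^{-2}ds$. Integrating in
$x$, $z$ and $s$ by \eqref{int} we find $Mh$. Next,
$U_1^\flat(x,1,z)=\min\{x,1\}+\min\{x,z\}-\min\{x,1+z\}$, so
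\begin{align*}
\int_0^\infty U_1^\flat(x,1,z)\frac{dx}{x^{a+1}}
&=\frac{1+z^{1-a}-(1+z)^{1-a}}{a(1-a)}\\
&=\frac1{a\Gamma(a)}\int_0^\infty(1-e^{-s})(1-e^{-sz})s^{a-2}ds .
\end{align*}
Integration in $z$ and $s$ yields $MU_1=g(b)g(c)/(a\Gamma(a))$. It remains to
use $\Gamma(a)\Gamma(1-a)=\pi/\sin\pi a$ and symmetry. For real exponents all
the integrands are nonnegative, which proves absolute convergence and justifies
the changes of order of integration. $\square$

\begin{Lem}\label{L2}
Let $\Phi$ be $h$ or $U_2$, and let $0<c<1/2$. Suppose that the function
$$
k(\theta):=\frac{M\Phi(1/2+i\theta,c)}{MU(1/2+i\theta,c)},\qquad
\theta\in\mathbb R,
$$
is not positive definite. Then there are finite families $W_1,W_2$ of vectors
in $\mathbb R_+^3$ such that
$$
\sum_{w\in W_1}U(\psi w)\le\sum_{w\in W_2}U(\psi w)\ \ \text{for all }
\psi\in\mathbb R_+^3,\qquad
\sum_{w\in W_1}\Phi(w)>\sum_{w\in W_2}\Phi(w).
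$$
\end{Lem}

{\it Proof.} By Lemma \ref{L1} the denominator of $k$ equals
$\pi^{-1}(\delta_1\cosh\pi\theta+\delta_2\sin\pi c)Mh\ne0$. Since
$k(-\theta)=\overline{k(\theta)}$, there are finitely many
$\theta_j\in\mathbb R$ and $\zeta_j\in\mathbb C$ with
$\sum_{j,l}\zeta_j\bar\zeta_lk(\theta_j-\theta_l)<0$. On the set of points
$w=(x,1,z)$, $x,z>0$, consider the measure
$d\lambda=x^{-3/2}z^{-c-1}dx\,dz$ and the bounded real function
$$
\rho_0(w):=\sum_{j,l}\frac{\zeta_j\bar\zeta_l\,x^{-i(\theta_j-\theta_l)}}
{MU(1/2+i(\theta_j-\theta_l),c)}.
$$
Then $\int\Phi^\flat\rho_0\,d\lambda<0$, whereas for positive $\psi$ formula
\eqref{scale} gives
$$
\int U^\flat(\psi w)\rho_0\,d\lambda=\psi_1^{1/2}\psi_2^{1/2-c}\psi_3^c\,
\Big|\sum_j\zeta_j(\psi_1/\psi_2)^{i\theta_j}\Big|^2\ge0 .
$$
We have to replace $\rho_0\lambda$ by a signed measure with finite support.

Let $Q_r:=\{(x,1,z):1/r\le x,z\le r\}$. Put $\rho=\rho_0$ on $Q_r$ and
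$\rho=1+\sup|\rho_0|$ elsewhere, and fix $r$ so large that
$\int\Phi^\flat\rho\,d\lambda<0$. For $r'>r$ define
$\mathcal L(G):=\int_{Q_{r'}}G^\flat\rho\,d\lambda$. Then $\mathcal L(\Phi)<0$,
because $\Phi^\flat\rho\ge0$ outside $Q_r$. We claim that, for $r'$ large
enough,
\begin{equation}\label{pos}
\mathcal L(U(\psi\,\cdot))\ge0\quad\text{for all }\psi\in\mathbb R_+^3 .
\end{equation}
The left side is zero if $\psi$ has a zero coordinate, so we may assume that
$\min_l\psi_l=1$. By \eqref{min} the contribution of $Q_r$ is then bounded
uniformly in $\psi$. If $\psi_l\ge L$ and $j,j'$ are the other two indices, the
remaining contribution is at least
$$
\min\{\delta_1,\delta_2\}\int_{Q_{r'}\setminus Q_r}
\min\{w_j,w_{j'},Lw_l\}\,d\lambda .
$$
This increases to infinity as $L,r'\to\infty$, since none of $\min\{x,1\}$,
$\min\{1,z\}$, $\min\{x,z\}$ is $\lambda$-integrable. Hence, for some $L$ and
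all large $r'$, inequality \eqref{pos} holds whenever $\max_l\psi_l\ge L$. On
the compact set $[1,L]^3$ the left side of \eqref{pos} is continuous in $\psi$
and increases with $r'$ to a strictly positive limit. It is therefore positive
on this whole set for large $r'$. The claim follows, and we fix such an $r'$.

Split $Q_{r'}$ into finitely many cells, in each of which the coordinates vary
by a factor at most $1+\varepsilon$. Move the $\rho\lambda$-mass of each cell
to one of its points. As $U$ is monotone and homogeneous, $U(\psi w)$ varies by
at most $\varepsilon r'U(\psi)$ within a cell, and so do the other three terms
of $U^\flat(\psi w)$. Thus the new functional $\mathcal L'$ satisfies
$\mathcal L'(U(\psi\,\cdot))\ge-A\varepsilon U(\psi)$, where $A$ does not
depend on $\psi$ or $\varepsilon$. For small $\varepsilon$ the functional
$G\mapsto\mathcal L'(G)+A\varepsilon G(1,1,1)$ is negative at $\Phi$ and
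nonnegative at every $U(\psi\,\cdot)$. By homogeneity it can be written as
$\sum_{W_2}G(w)-\sum_{W_1}G(w)$. $\square$

\vskip 10mm
\noindent 3. EXACT COMPARISON OF THE TWO CRITERIA

\begin{Th}\label{T1}
If $Y$ takes values in $\{-1,0,1\}$, then \eqref{main} holds for every
collection $\beta$.
\end{Th}

{\it Proof.} Here $U=U_1+U_3$. By \eqref{sum} it suffices to show that
$\Phi(w):=\frac\pi2\E U(\Psi w)$ equals $h(w)$. Recall that
$\E\xi^\theta=1/\cos(\pi\theta/2)$ for $|{\rm Re}\,\theta|<1$. The integrable
bound $U(\Psi w)\le2|w|\sum_{j<l}(\Psi_j\Psi_l)^{1/2}$ shows that $\Phi$ is
finite and continuous. By \eqref{scale}, Lemma \ref{L1} and Fubini's theorem,
$$
M\Phi=\frac\pi2\,\E[\xi^{c-a}\eta^b]\,MU
=\frac{\sin\pi a+\sin\pi c}{2\cos\frac{\pi(a-c)}2\cos\frac{\pi b}2}\,Mh=Mh .
$$
Take ${\rm Re}\,a={\rm Re}\,c=1/3$. Uniqueness of the Fourier transform in the
variables $\log x$, $\log z$ gives $\Phi^\flat=h^\flat$.

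It remains to compare $\Phi$ and $h$ on the coordinate planes. There $U$ is the
minimum of the two remaining coordinates, doubled on the plane $w_2=0$. By
\eqref{int}, the integrals of $\Phi(x,1,0)$, $\Phi(0,1,x)$ and $\Phi(x,0,1)$
against $x^{-a-1}dx$ are
$$
\frac{\pi\,\E[\xi^{-a}\eta^{1-a}]}{2a(1-a)},\qquad
\frac{\pi\,\E[\xi^{a}\eta^{1-a}]}{2a(1-a)},\qquad
\frac{\pi\,\E\xi^{1-2a}}{a(1-a)}.
$$
All three equal $\pi/(a(1-a)\sin\pi a)=g(a)g(1-a)$. This is also the transform
of $h(x,1)=\int_0^\infty(1-e^{-sx})(1-e^{-s})s^{-2}ds$. So $\Phi=h$ on the
coordinate planes, and hence everywhere. $\square$

\begin{Cor}
Let $m=1$ and let $z(w)$ denote the smallest median of $w$. For positive $w$
and $y\in\{-1,0,1\}$,
$$
\frac\pi2\,\E\big[\Psi(y)\,|y-z(\Psi w)|\big]=\log\frac{|w|}{w(y)} .
$$
\end{Cor}

{\it Proof.} Denote the left side by $\ell(y)$. By Theorem \ref{T1} the linear
function $w'\mapsto\sum_y\ell(y)w'(y)$ majorizes $h$ and equals it at $w$.
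Therefore $\ell=\nabla h(w)$. $\square$

\begin{Rem}
Take for $w$ the training counts in a cell $\{X_\beta=x\}$, assumed positive.
We see that the cross-validated MDR error of the weighted empirical median,
averaged over $\Psi$, is exactly $2/\pi$ times the cross-validated logarithmic
loss of the empirical conditional frequencies.
\end{Rem}

\begin{Th}\label{T2}
Fix the law $p$ of the response.

{\rm(i)} If the support of $p$ has at most two points, or consists of three
equally spaced points, then $I(Y;X_\beta)\ge I(Y;X_\gamma)$ whenever $\beta$
dominates $\gamma$.

{\rm(ii)} In every other case there exist finite-valued factors $X_1,X_2$ such
that $I(Y;X_1)<I(Y;X_2)$, although $R_1(\psi)<R_2(\psi)$ for each $\psi$ that
is positive at two or more points of the support. For the remaining $\psi$
both errors are zero.
\end{Th}

{\it Proof.} (i) An affine map takes the support into $\{-1,0,1\}$ and
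multiplies all errors by one constant. So Theorem \ref{T1} applies.

(ii) The support contains three points with unequal gaps. After a reflection we
may assume that $\delta_1<\delta_2$. Choose $c\in(0,1/2)$ and $\kappa>0$ with
$\delta_2\sin\pi c=\delta_1\cosh\kappa$. For $\Phi=h$, Lemma \ref{L1} gives
$$
k(\theta)=\frac{\pi}{\delta_1(\cosh\pi\theta+\cosh\kappa)} .
$$
This function is not positive definite, a fact used in matrix analysis by
Bhatia and Parthasarathy (2000). Indeed, the Fourier transform
$$
\int_{\mathbb R}\frac{e^{is\theta}\,d\theta}{\cosh\theta+\cosh\kappa}
=\frac{2\pi\sin\kappa s}{\sinh\kappa\,\sinh\pi s}
$$
changes sign (see Gradshteyn and Ryzhik (2007), formula 3.983.1).

Take $W_1,W_2$ from Lemma \ref{L2} and regard their members as vectors on
$\mathbb Y$. Add to $W_2$ the vector $\varepsilon p$, with $\varepsilon>0$ so
small that the strict inequality for $h$ persists. The two sums of $U(\psi w)$
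now differ by at least $\varepsilon U(\psi p)$, which is positive for the
penalties in question. Multiply all vectors by a common small constant, so that
the sum of each family is at most $p$ coordinatewise. Then complete each family
by vectors supported at one point, so that its sum equals $p$. These vectors
contribute neither to $U$ nor to $h$. Finally, let $X_1,X_2$ be conditionally
independent given $Y$, with the vectors $\p(Y=\cdot\,,X_j=x)$ running over
$W_j$. The assertion follows from \eqref{sum}. $\square$

\begin{Rem}
For three values, part (i) is not a consequence of the data processing
inequality. Apply Lemma \ref{L2} with $\delta_1=\delta_2=1$ and $\Phi=U_2$. The
function $k(\theta)=\cos\pi(c+i\theta)/(\cosh\pi\theta+\sin\pi c)$ is not
positive definite, as $|k(\theta)|\to1>k(0)$ for $\theta\to\infty$. The above
construction gives a factor $X_1$ that dominates $X_2$ but has a larger minimal
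error probability in deciding whether $Y=0$. Thus $X_2$ cannot be simulated
from $X_1$.
\end{Rem}

\begin{Rem}
Part (ii) has no counterpart for the zero-one loss, where $U(w)$ is replaced by
$|w|-\max_yw(y)$. If the $\psi(y)$ are independent with distribution function
$e^{-1/s}$, then \eqref{h} says that
$h(w)=\E[\,|\psi w|-\max_y\psi(y)w(y)]$ for any number of classes. This is a
form of the well-known Gumbel-max identity.
\end{Rem}

\vskip 10mm
\noindent 4. COMPARISON UP TO ABSOLUTE CONSTANTS

From now on $m$ and $p$ are arbitrary. We first treat the conditional entropy,
using Theorem 2 of Guo et al.\ (2005). It states that if $\varphi$ is a square
integrable random vector, $\nu$ is an independent standard Gaussian vector and
$Z_s=\sqrt s\,\varphi+\nu$, then
$\frac d{ds}I(\varphi;Z_s)=\frac12\E\|\varphi-\E(\varphi|Z_s)\|^2$.

\begin{Th}\label{T3}
If $\beta$ dominates $\gamma$, then $H(Y|X_\beta)\le2H(Y|X_\gamma)$.
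\end{Th}

{\it Proof.} Take $\varphi=(\ind\{Y\le t\})_{-m\le t<m}$, with $\nu$
independent of $(X,Y)$. Since $\varphi$ determines $Y$, the information
$I(\varphi;Z_s)$ grows from $0$ to $H(Y)$. Let $\psi_{s,z}(y)$ be the density
of $Z_s$ at $z$ given $Y=y$. Applying the quoted formula conditionally on
$X_\beta$ we get
$$
H(Y|X_\beta)=\frac12\int_0^\infty\!\!\int_{\mathbb R^{2m}}
\sum_x\widetilde U(\psi_{s,z}w_{\beta,x})\,dz\,ds,\qquad
\widetilde U(w):=\sum_t\frac{w(\le t)\,w(>t)}{|w|}.
$$
By \eqref{U}, $U/2\le\widetilde U\le U$. Hence
$2H(Y|X_\beta)\le\iint R_\beta(\psi_{s,z})\,dz\,ds\le4H(Y|X_\beta)$. Use the
left inequality for $\beta$ and the right one for $\gamma$. $\square$

\vskip 3mm
Theorem \ref{T3} says nothing when the factors carry only a small part of
$H(Y)$, as is typical in genetic studies. To handle the mutual information we
compare the collections on two separated intervals of values, and then sum over
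a dyadic family of such pairs.

Fix a collection, omitting its index where possible. Let
$q(y):=\p(Y=y|X_\beta)$, so that $\E q=p$. Put
$\sigma_t(w):=w(\le t)-w(>t)$. Since
$\min\{w(\le t),w(>t)\}=(|w|-|\sigma_t(w)|)/2$, the gain from observing the
factors is
\begin{equation}\label{V}
U(\psi p)-R_\beta(\psi)=\sum_tV^t_\beta,\qquad
V_\beta^t:=\min\{\E\,\sigma_t(\psi q)^+,\ \E\,\sigma_t(\psi q)^-\}\ge0 .
\end{equation}
Domination means that $\sum_tV^t_\gamma\le\sum_tV_\beta^t$ for all $\psi$. For
disjoint finite intervals $S,T\subset\mathbb Z$ set
$$
J_\beta(S,T):=h(p(S),p(T))-\E h(q(S),q(T))\ge0 .
$$
Let $F_S$ and $F_S+D_S$ be the distribution functions of $p$ and $q$
conditioned on $S$. We put $F_S=0$ if $p(S)=0$ and $D_S=0$ if $q(S)=0$. Define
$$
G_\beta(S):=\frac1{\sharp S}\sum_{t\in S}\E\,q(S)D_S(t)^2 .
$$
The sign $\lesssim$ means inequality up to an absolute constant factor, and
$\Eb$ denotes averaging over an auxiliary randomization.

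\begin{Lem}\label{L3}
Let $\beta$ dominate $\gamma$. If the intervals $S$ and $T$ have $\ell$ points
each and lie at distance $d\ge\ell$, then
$$
J_\gamma(S,T)\lesssim\Sigma:=J_\beta(S,T)+G_\beta(S)+G_\beta(T).
$$
\end{Lem}

{\it Proof.} There is nothing to prove if $p(S)p(T)=0$. By symmetry and
reflection, assume that $S$ lies to the left of $T$ and
$0<a:=p(S)\le b:=p(T)$. Put $u=q(S)/a$ and $v=q(T)/b$, so that $\E u=\E v=1$,
and let
$$
N(s):=\min\{s,1\}-\E\min\{su,v\},\qquad\omega(s):=\frac{ab}{s(a+bs)} .
$$
Thus $N(s)=\E(su-v)^+$ for $s\le1$ and $N(s)=\E(v-su)^+$ for $s\ge1$. Direct
integration gives the classical binary representation
$h(au,bv)=\int_0^\infty\min\{su,v\}\omega(s)\,ds$. We therefore have
\begin{equation}\label{J}
J(S,T)=\int_0^\infty N\omega\,ds,\qquad
\frac a{s(1+s)}\le\omega(s)\le\frac a{s^2}.
\end{equation}
Let $\Delta:=(u-v)^2/(u+v)$, with $0/0:=0$. The lower bound for $\omega$ and
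Pinsker's inequality yield
\begin{equation}\label{Delta}
J(S,T)\ge a\,\E[(u+v)\log2-h(u,v)]\ge a\,\E\Delta/2 .
\end{equation}
Set $s_0=a/(8b)$. The function $N$ is nonincreasing on $[1,\infty)$, the
function $N(s)/s$ is nondecreasing on $(0,1]$, and $4b/5\le s\omega(s)\le b$ on
$(0,2s_0]$. Hence the integrals in \eqref{J} over $(4,\infty)$ and $(0,s_0)$
are bounded by constant multiples of those over $(1,4)$ and $(s_0,2s_0)$.
Consequently,
\begin{equation}\label{two}
J_\gamma(S,T)\lesssim a\int_{1/4}^4N_\gamma\,ds
+\int_{s_0}^{1/4}N_\gamma\,\omega\,ds .
\end{equation}

We bound each term by means of a random penalty. Two observations will be used.
First, if $\sigma_t(\psi q)=vZ+\epsilon$, where $Z$ does not depend on $q$,
then $V^t\le\E(|\epsilon|-v|Z|)^+$ by \eqref{V}. Second, suppose that
$\Eb\,\ind\{|Z|\le z\}\lesssim z$ for all $z>0$. Then, for $x,e,v\ge0$,
\begin{equation}\label{smooth}
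\Eb(x+ve-v|Z|)^+\le\Eb(x-v|Z|/2)^++v\,\Eb(e-|Z|/2)^+
\lesssim\min\{x,x^2/v\}+ve^2 .
\end{equation}
Call the $d$ thresholds $\max S\le t<\min T$ {\it middle}. Call the thresholds
$\min S\le t<\max S$ {\it inner} for $S$, and similarly for $T$. For penalties
carried by $S\cup T$, all other thresholds have $V^t=0$.

{\it The first term of \eqref{two}.} Let $\psi=s/a$ on $S$ and $\psi=1/b$ on
$T$, with $s$ uniform on $[1/4,4]$. A middle threshold has $V^t=N(s)$. For
inner thresholds of $T$ and of $S$, respectively,
\begin{align*}
\sigma_t(\psi q)&=v\,(2F_T(t)-1+s)+s(u-v)+2vD_T(t),\\
\sigma_t(\psi q)/s&=u\,(2F_S(t)-1-1/s)+(u-v)/s+2uD_S(t).
\end{align*}
Both $s$ and $1/s$ have bounded densities. Also
$\min\{|u-v|,(u-v)^2/v\}\le3\Delta$, and likewise with $u$ and $v$
interchanged. By \eqref{smooth}, $\Eb V_\beta^t$ is at most a constant times
$\E\Delta+\E vD_T(t)^2$ in the first case and $\E\Delta+\E uD_S(t)^2$ in the
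second. Now use domination, keeping only the middle thresholds for $\gamma$,
and multiply by $a/d$. By \eqref{J} and \eqref{Delta},
$$
a\int_{1/4}^4N_\gamma\,ds\lesssim a\int_{1/4}^4N_\beta\,ds
+a\,\E\Delta_\beta+G_\beta(S)+G_\beta(T)\lesssim\Sigma .
$$

{\it The second term of \eqref{two}.} Write $F=F_T$, $D=D_T$ and
$T_0:=\{t\in T:1/8\le F(t)\le7/8\}$. Let $\tau\in T_0$ minimize $\E vD(t)^2$,
computed for $\beta$. If $T_0$ is empty, take $\tau=\max T$. Fix $s\le1/4$, let
$\theta$ be uniform on $[1,2]$, and put
$$
\psi=\frac{2s}a\ \text{ on }S,\qquad
\psi=\frac1b\ \text{ on }T\cap(-\infty,\tau],\qquad
\psi=\frac\theta b\ \text{ on }T\cap(\tau,\infty).
$$
At a middle threshold $\sigma_t(\psi p)<0$ and
$\sigma_t(\psi q)\ge2(su-v)$, so $V^t_\gamma\ge2N_\gamma(s)$. At middle
thresholds and at inner thresholds of $S$ we have
$\sigma_t(\psi q)\le2su-v$, so $V_\beta^t\le N_\beta(2s)$.

It remains to bound $V_\beta^t$ at inner thresholds of $T$. Let $t\in T_0$.
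Then
$$
|\sigma_t(\psi q)-vZ|\le2s|u-v|+v\big(4|D(t)|+|D(\tau)|\big),
$$
where
$$
Z:=\sigma_t(\psi p)=\begin{cases}
2s+2F(t)-F(\tau)-\theta\,(1-F(\tau)),&t\le\tau,\\
2s+F(\tau)+\theta\,(2F(t)-F(\tau)-1),&t>\tau .
\end{cases}
$$
In both cases $Z=c_0+c_1\theta$ with $\max\{|c_0|,|c_1|\}\ge1/8$. So either
$|c_1|\ge1/24$, or $|Z|\ge1/24$ for all $\theta$, and \eqref{smooth} applies.
Now let $t\notin T_0$. If $F(t)<1/8$, then
$$
\sigma_t(\psi q)\le2su+v(3F(t)+3D(t)-1)\le2s|u-v|+3v|D(t)|-v/8 .
$$
If $F(t)>7/8$, then $-\sigma_t(\psi q)\le v(2-3F(t)-3D(t))$ obeys the same
bound. Here \eqref{smooth} applies with $Z=1/8$, and $D(\tau)$ does not appear.
By the choice of $\tau$ we have
$\sharp T_0\cdot\E vD(\tau)^2\le\sum_{t\in T}\E vD(t)^2$. Summing over $t$,
using domination and dividing by $d$, we obtain
$$
N_\gamma(s)\lesssim N_\beta(2s)+\E\chi(s)+G_\beta(T)/b,\qquad
\chi(s):=\min\{s|u-v|,\ s^2(u-v)^2/v\},
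$$
where $u,v$ refer to $\beta$. If $su\ge v$, then $\chi(s)\le su\le2su-v$, so
this event contributes at most $N_\beta(2s)$ to $\E\chi(s)$. If $su<v$, then
$s\le2v/(u+v)$, and the integral of $\chi\omega$ over such $s$ is at most
$2a\Delta$ by \eqref{J}. Finally, $\omega(s)\le4\omega(2s)$ and
$\int_{s_0}^\infty\omega\,ds\le8b$. Together with \eqref{J} and \eqref{Delta}
this gives $\int_{s_0}^{1/4}N_\gamma\omega\,ds\lesssim\Sigma$. $\square$

\vskip 3mm
Next we combine two standard devices: random dyadic grids (see Nazarov et al.\
(2003)) and the well-separated pairs of Callahan and Kosaraju (1995). The
{\it blocks} of level $0$ are the singletons of $\mathbb Z$. Blocks of level
$k+1$ are obtained by joining adjacent blocks of level $k$ in pairs. There are
two ways to do so, and we choose by independent fair coins. Almost surely
$\mathbb Y$ lies in a single block of some level. Let $B',B''$ be the left and
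right halves of a block $B$ of positive level. By the chain rule,
\begin{equation}\label{chain}
I(Y;X_\beta)=\sum_BJ_\beta(B',B'').
\end{equation}
Let $\mathcal P$ consist of the pairs of adjacent singletons and of the pairs
of blocks of the same level that have one or two blocks of this level between
them. In a pair $(S,T)$ the block $S$ is the left one.

\begin{Lem}\label{L4}
For any collection $\beta$, almost surely,
$$
\frac16\sum_BG_\beta(B)\le I(Y;X_\beta)\le\sum_{(S,T)\in\mathcal P}J_\beta(S,T).
$$
Moreover, $\Eb\sum_{(S,T)\in\mathcal P}J_\beta(S,T)\le48\,I(Y;X_\beta)$.
\end{Lem}

{\it Proof.} For a block $B$ of positive level with $q(B)>0$, put
$q'=q(B')/q(B)$, $q''=1-q'$ and $e=q'-p(B')/p(B)$. Then
$$
D_B=eF_{B'}+q'D_{B'}\ \text{ on }B',\qquad
D_B=e(1-F_{B''})+q''D_{B''}\ \text{ on }B''.
$$
Pinsker's inequality gives $J(B',B'')\ge2\E q(B)e^2$. Since
$(x+y)^2\le4x^2+\frac43y^2$, we get
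$$
G(B)\le2J(B',B'')+\tfrac23\big(G(B')+G(B'')\big).
$$
Sum this over all blocks up to a given level, noting that $G$ vanishes on
singletons. With \eqref{chain} this proves the first inequality.

The product of two adjacent blocks of positive level splits into three products
$S\times T$ with $(S,T)\in\mathcal P$ and one product of adjacent blocks of the
preceding level. By induction, $B'\times B''$ is the disjoint union of
$S\times T$ over some family $\mathcal P_B\subset\mathcal P$. These families
are disjoint for distinct $B$. Take a positive vector $w$ and a real vector
$\phi$ on $B$, and let $\phi_S$ be the $w$-average of $\phi$ over $S$. The
second derivative of $h(w(S),w(T))$ in the direction $\phi w$ equals
$$
-\frac{w(S)w(T)}{w(S)+w(T)}\,(\phi_S-\phi_T)^2 .
$$
The difference $\phi_{B'}-\phi_{B''}$ is the average of $\phi_S-\phi_T$ over
$\mathcal P_B$ with weights $w(S)w(T)/(w(B')w(B''))$. Therefore
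$$
\frac{w(B')w(B'')}{w(B)}(\phi_{B'}-\phi_{B''})^2
\le\sum_{\mathcal P_B}\frac{w(S)w(T)}{w(B)}(\phi_S-\phi_T)^2 .
$$
As $w(B)\ge w(S)+w(T)$, the function
$\sum_{\mathcal P_B}h(w(S),w(T))-h(w(B'),w(B''))$ is concave. Jensen's
inequality gives $J(B',B'')\le\sum_{\mathcal P_B}J(S,T)$, and \eqref{chain}
yields the second inequality.

Let $I_k$ be the mutual information between $X_\beta$ and the block of level
$k$ containing $Y$. Then $I_k-I_{k+2}$ is the sum, over the blocks of level
$k+2$ with quarters $S_1,\ldots,S_4$, of
$$
h(p(S_1),\ldots,p(S_4))-\E h(q(S_1),\ldots,q(S_4)).
$$
This quantity is at least each of the six numbers $J(S_j,S_l)$. Indeed,
$h(x_1,\ldots,x_4)-h(x_1,x_2)=h(x_1+x_2,x_3,x_4)$ is concave, and the other
pairs are symmetric. Given the blocks of level $k$, a pair from $\mathcal P$ of
this level falls into one block of level $k+2$ with probability at least $1/4$.
Hence the pairs of level $k$ contribute at most $24\,\Eb(I_k-I_{k+2})$ on
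average. Summation over $k\ge0$ completes the proof. $\square$

\begin{Th}\label{T4}
There is an absolute constant $C$ such that, for any $m$ and any law of
$(X,Y)$, if $\beta$ dominates $\gamma$, then
$$
I(Y;X_\gamma)\le C\,I(Y;X_\beta).
$$
\end{Th}

{\it Proof.} Every pair in $\mathcal P$ meets the conditions of Lemma \ref{L3},
and a block of positive level belongs to four pairs. Applying Lemma \ref{L4} to
$\gamma$, then Lemma \ref{L3}, and then Lemma \ref{L4} to $\beta$, we get
$$
I(Y;X_\gamma)\le\Eb\sum_{\mathcal P}J_\gamma(S,T)
\lesssim\Eb\Big[\sum_{\mathcal P}J_\beta(S,T)+4\sum_BG_\beta(B)\Big]
\le72\,I(Y;X_\beta).\quad\square
$$

\begin{Rem}
Replacing $p$ by another law on its support, with the conditional laws of the
factors fixed, can be absorbed in $\psi$. Hence the inequalities of Theorems
\ref{T2}(i), \ref{T3} and \ref{T4} hold for all such laws simultaneously. In
the terminology of K\"orner and Marton (1977), a dominating channel is more
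capable in the cases of Theorem \ref{T2}(i), and is always more capable up to
the factor $C$. By Theorem \ref{T2}(ii) neither $2$ nor $C$ can be replaced by
$1$. We have not determined the best values of these constants.
\end{Rem}

\vskip 10mm
\noindent BIBLIOGRAPHY

\bib Bhatia, R., Parthasarathy, K.R. (2000). Positive definite functions and
operator inequalities. {\it Bull. London Math. Soc.} {\bf 32}, 214--228.

\bib Blackwell, D. (1953). Equivalent comparisons of experiments.
{\it Ann. Math. Statist.} {\bf 24}, 265--272.

\bib Bulinski, A.V., Rakitko, A.S. (2014). Simulation and analytical approach
to the identification of significant factors. arXiv:1406.1138.

\bib Callahan, P.B., Kosaraju, S.R. (1995). A decomposition of
multidimensional point sets with applications to $k$-nearest-neighbors and
$n$-body potential fields. {\it J. ACM} {\bf 42}, 67--90.

\bib Dytso, A., Bustin, R., Tuninetti, D., Devroye, N., Poor, H.V., Shamai, S.
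(2016). On the minimum mean $p$-th error in Gaussian noise channels and its
applications. arXiv:1607.01461.

\bib Ehm, W., Gneiting, T., Jordan, A., Kr\"uger, F. (2016). Of quantiles and
expectiles: consistent scoring functions, Choquet representations and forecast
rankings. {\it J. R. Stat. Soc. B} {\bf 78}, 505--562.

\bib Gradshteyn, I.S., Ryzhik, I.M. (2007). {\it Table of Integrals, Series,
and Products.} Academic Press. Seventh edition.

\bib Guo, D., Shamai, S., Verd\'u, S. (2005). Mutual information and minimum
mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory}
{\bf 51}, 1261--1282.

\bib Jiao, J., Venkat, K., Weissman, T. (2014). Relations between information
and estimation in discrete-time L\'evy channels. arXiv:1404.6812.

\bib K\"orner, J., Marton, K. (1977). Comparison of two noisy channels. In
{\it Topics in Information Theory.} North-Holland, Amsterdam, 411--423.

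\bib Liese, F., Vajda, I. (2006). On divergences and informations in
statistics and information theory. {\it IEEE Trans. Inform. Theory} {\bf 52},
4394--4412.

\bib Nazarov, F., Treil, S., Volberg, A. (2003). The $Tb$-theorem on
non-homogeneous spaces. {\it Acta Math.} {\bf 190}, 151--239.

\bib Ritchie, M.D., et al. (2001). Multifactor-dimensionality reduction
reveals high-order interactions among estrogen-metabolism genes in sporadic
breast cancer. {\it Am. J. Hum. Genet.} {\bf 69}, 138--147.

\bib Schervish, M.J. (1989). A general method for comparing probability
assessors. {\it Ann. Statist.} {\bf 17}, 1856--1879.

\bib Torgersen, E. (1991). {\it Comparison of Statistical Experiments.}
Cambridge University Press.

\bib Zhang, K., Bates, S. (2026). Conformal prediction sets quantify
information gain: a theoretical perspective. arXiv:2610.08785.

\end{document}
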